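# Adaptive One Shot Methods with Contractive Solvers: Global Convergence and Optimal Complexity at Nondegenerate Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse the One Shot method for distributed control of the solid fuel ignition model and the stationary viscous Burgers equation. The method runs in function space, or on meshes that may be refined adaptively after every step. We assume that the state and adjoint iterations contract over a sublevel set of the reduced cost, that the control step is small, and that the initial state and mesh are accurate enough. For analytic nonlinearities the iterates then converge to a stationary point of the continuous problem. This holds for every regularization parameter, without convexity or a second order condition. If the Picard iteration for the state contracts globally, the initial guess and the initial mesh are arbitrary. At a nondegenerate limit the convergence is linear and, for small adaptivity parameters, has the optimal rate with respect to the total work.

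## 1 Introduction

This paper concerns the optimal control problem

$$\min\ f(y,u)=\tfrac12\|y-z_d\|_{L^2}^2+\tfrac\mu2\|u\|_{L^2}^2\quad\text{s.t.}\quad -\nu\Delta y=g(y)+u\ \text{ in }\Omega,\quad y|_{\partial\Omega}=0. \tag{P}$$

The One Shot method, which goes back to Ta'asan [2], advances the state, the adjoint and the control by one step each and never solves the state equation. Hamdi and Griewank [3] analysed it in finite dimensions by means of a doubly augmented Lagrangian; see [4] for a recent extension.

Kaland, De Los Reyes and Gauger [1] carried this analysis to Hilbert spaces for the ignition model and the Burgers equation. Their result is local. Besides a contraction factor $\rho<1$, it needs a second order condition and inequalities (26), (29) or (40), (41) of [1] for the penalty parameters. Maximizing over the penalty parameter in their (29a) shows that it forces $\mu>2\|G_u\|^2/(1-\rho)^2$. For the ignition model on the unit square this means $\mu>\pi^{-2}$, which excludes all values used in their experiments. They also propose an adaptive version, but do not analyse it.

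On a fixed space, convergence for small control steps has since been established in several settings: linear inverse problems [5], problems with interwoven solvers in function space [6], and single-loop bilevel optimization [7]. Adaptive SQP and trust-region methods [8] converge globally by enforcing accuracy conditions through refinement. Optimal adaptive rates are known for linear-quadratic control problems [9]. For linear and strongly monotone equations, one step per mesh is known to converge [10], and optimal complexity with iterative solvers is proved in [11].

We prove that the One Shot method needs no penalty conditions, no lower bound on $\mu$ and no second order condition. It need not start near a solution, and it still converges when the mesh changes after every step. What we assume is contraction over a sublevel set, a small control step and, unless the contraction is global, an accurate initial state and mesh. At nondegenerate limits and for small adaptivity parameters the method has optimal complexity. We know of no earlier proof of global convergence together with optimal complexity for an adaptive method for these nonconvex problems.

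Two ingredients are new. Lemma 3 shows that one solver step and at most one refinement per iteration suffice to track the *continuous* state and adjoint of a moving control. Lemma 4 bounds the number of marked elements although the control is not optimal on the current mesh. The descent argument that uses a tracking estimate is of the type found in [6, 7]. The passage from a Łojasiewicz inequality to convergence follows [12], and the comparison with optimal meshes follows [13, 14]. Compactness as a substitute for orthogonality was used in [15].

Section 2 states the model problems and Section 3 the method. Section 4 contains the main theorem and its proof. Section 5 applies it to the two models.

**Notation.** We write $U=L^2(\Omega)^n$ and $V=H_0^1(\Omega)^n$, with $(y,v)_V=\nu\int\nabla y:\nabla v$, and $W=V\times V$. The symbol $\|\cdot\|$ denotes the norm of $V$ or $W$, or an operator norm. For $x=(w,u)\in W\times U$ we put $\|x\|=\|w\|+\|u\|_U$. Balls $B_r$ are closed. The first Dirichlet eigenvalue of $-\Delta$ is $\lambda_\Omega$. Operators on $V$ act on $W$ componentwise.

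## 2 Problem statement

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain, polyhedral whenever meshes are used. Let $\mu,\nu>0$ and $z_d\in U$. The operator $S=(-\nu\Delta)^{-1}:L^{4/3}\to V$ is compact, because $V$ embeds compactly in $L^4$. We define $\hat g$ by $\int\hat g(y,p)\cdot v=\int p\cdot g'(y)v$.

### 2.1 The solid fuel ignition model

Here $n=\nu=1$, $g(y)=\varphi(y)$ and $\hat g(y,p)=\varphi'(y)p$. We allow two cases:

- $\varphi(t)=\delta e^t$ and $d\le2$;
- $\varphi\in C^3(\mathbb R)$ with $\varphi',\varphi'',\varphi'''$ bounded.

By Trudinger's inequality in the first case and $V\subset L^6$ in the second, $g:V\to L^2$ and $\hat g:W\to L^2$ are $C^1$, with derivatives that are Lipschitz on bounded sets.

### 2.2 The stationary viscous Burgers equation

Here $n=d$ and

$$g(y)=-(y\cdot\nabla)y,\qquad \hat g(y,p)=(y\cdot\nabla)p+\operatorname{div}(y)\,p-(\nabla y)^Tp .$$

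Both are continuous quadratic maps into $L^{4/3}$.

### 2.3 The optimality system

For $w=(y,p)$ let

$$b(w,u)=\big(g(y)+u,\ \hat g(y,p)+y-z_d\big),\qquad R(w,u)=w-Sb(w,u).$$

The components of $R$ are $R_1(y,u)$ and $R_2(y,p)$. With $A(y)=I-Sg'(y)$ we have

$$\partial_yR_1=A(y),\qquad R_2(y,p)=A(y)^*p-S(y-z_d).$$

A *stationary point* of (P) is a solution of $R(w,u)=0$, $\mu u+p=0$.

## 3 General setting of the One Shot Method

### 3.1 The iteration

Let $P$ be the identity or the $V$-orthogonal projection onto a finite element space. For $y,p\in PV$, one step reads

$$\begin{aligned}y^+&=y-M_P(y)\,PR_1(y,u),\\ p^+&=p-M_P(y)^*\,PR_2(y,p),\\ u^+&=u-\gamma^{-1}(\mu u+p).\end{aligned}\tag{1}$$

The operator $M_P(y)$ acts on $PV$ and is one of the following.

- **(M1)** $M_P(y)=I$. This is the iteration of [1] for the ignition model.
- **(M2)** $M_P(y)=(I+PB(y))^{-1}$ with $B(y)v=S((y\cdot\nabla)v)$. This is the iteration of [1] for the Burgers equation, in Galerkin form.
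- **(M3)** $M_P(y)=\tau PA(y)^*$ with $\tau>0$. This is a Landweber step, available for both models.

The choice $P=I$ gives the *function space iteration*.

### 3.2 The adaptive scheme

All meshes arise by newest vertex bisection from a fixed macro triangulation satisfying the matching condition of [13]. Let $V_{\mathcal T}\subset V$ consist of the continuous piecewise polynomials of a fixed degree, with projection $P_{\mathcal T}$. Let $h_{\mathcal T}|_K=h_K=|K|^{1/d}$. Since $S$ is compact,

$$\omega(h):=\sup\{\|(I-P_{\mathcal T})S\|_{L^{4/3}\to V}:\ h_{\mathcal T}\le h\}\to0\qquad(h\to0).$$

For $v\in V_{\mathcal T}^2$ and $b\in U^2$, the residual indicators of the Poisson problem are

$$\hat\eta_{\mathcal T}(K;v,b)^2=h_K^2\|\nu\Delta v+b\|_{L^2(K)}^2+h_K\|[\nu\partial_nv]\|^2_{L^2(\partial K\cap\Omega)}.$$

For $\mathcal S\subset\mathcal T$, let $\hat\eta_{\mathcal T}(\mathcal S;v,b)$ be the root of the sum of squares over $\mathcal S$. It is a seminorm in $(v,b)$. We omit $\mathcal S$ if $\mathcal S=\mathcal T$.

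We use the following facts from [13, 14, 16], which are elementary for $d=1$. Here $\mathcal T'$ refines $\mathcal T$ and $\mathcal R=\mathcal T\setminus\mathcal T'$.

- **(E1)** The indicators on $\mathcal T\cap\mathcal T'$ are the same for both meshes, and $\hat\eta_{\mathcal T'}(v,b)^2\le\hat\eta_{\mathcal T}(v,b)^2-(1-2^{-1/d})\hat\eta_{\mathcal T}(\mathcal R;v,b)^2$.
- **(E2)** If $v=P_{\mathcal T}Sb$, then $\|Sb-v\|\le C\hat\eta_{\mathcal T}(v,b)$ and $\|P_{\mathcal T'}Sb-v\|\le C\hat\eta_{\mathcal T}(\mathcal R;v,b)$.
- **(E3)** $\hat\eta_{\mathcal T}(v,b)\le C(\|Sb-v\|+\|h_{\mathcal T}b\|_{L^2})$.
- **(E4)** Two meshes $\mathcal T_1,\mathcal T_2$ have a common refinement with at most $\#\mathcal T_1+\#\mathcal T_2$ elements. Successive refinement with marked sets $\mathcal M_i$ gives $\#\mathcal T_k\le C(\#\mathcal T_0+\sum_{i<k}\#\mathcal M_i)$.

For $x=(w,u)$ we use the estimator $\eta_{\mathcal T}(\mathcal S;x)=\hat\eta_{\mathcal T}(\mathcal S;w,b(x))$, as proposed in [1] for the ignition model. For $x,x'$ in a bounded subset of $V_{\mathcal T}^2\times U$ and $h_{\mathcal T}\le h$,

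$$\|b(x)-b(x')\|_{L^{4/3}}\le C\|x-x'\|,\qquad \|h_{\mathcal T}(b(x)-b(x'))\|_{L^2}\le Ch^{1/4}\|x-x'\|.\tag{2}$$

For the ignition model this follows from Section 2.1. For the Burgers equation the nonlinear terms are piecewise polynomials. We apply the inverse estimate $\|\cdot\|_{L^2(K)}\le Ch_K^{-d/4}\|\cdot\|_{L^{4/3}(K)}$ to them and use $\ell^{4/3}\subset\ell^2$. From (2) and (E3) we obtain, on bounded sets,

$$|\eta_{\mathcal T}(\mathcal S;x)-\eta_{\mathcal T}(\mathcal S;x')|\le C_s\|x-x'\|.\tag{3}$$

**Algorithm 1 (Adaptive One Shot Method).** Choose $\mathcal T_0$, $x_0\in V_{\mathcal T_0}^3$, $\theta\in(0,1]$, $\lambda\in(0,\infty]$ and $\gamma>0$. For $k=0,1,2,\dots$:

1. Compute $x_{k+1}$ from $x_k$ by one step (1) with $P=P_{\mathcal T_k}$.
2. Put $\mathrm{res}_k=\|x_{k+1}-x_k\|$ and $\eta_k=\eta_{\mathcal T_k}(x_{k+1})$.
3. If $\mathrm{res}_k\le\lambda\eta_k$, choose $\mathcal M_k\subset\mathcal T_k$ of minimal cardinality with $\eta_{\mathcal T_k}(\mathcal M_k;x_{k+1})^2\ge\theta\eta_k^2$. Otherwise let $\mathcal M_k=\emptyset$.
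4. Let $\mathcal T_{k+1}$ be the coarsest refinement in which all elements of $\mathcal M_k$ are bisected.

We call $k$ a *marking step* if the test in line 3 is passed. For $\lambda=\infty$ every step is a marking step. Progress is measured by the computable quantity

$$E_k=\mathrm{res}_k+\eta_k,$$

with $\eta_k=0$ for the function space iteration.

### 3.3 The contraction assumption

**Assumption (H).** There are a bounded open set $\mathcal U\subset U$ containing $u_0$ and a bounded continuous map $y(\cdot):\mathcal U\to V$ with $R_1(y(u),u)=0$, such that the following hold.

1. The operators $M=M_I(y(u))$ exist and are uniformly bounded on $\mathcal U$. With $A=A(y(u))$, they satisfy $\|I-MA\|\le\rho$ and $\|I-AM\|\le\rho$ for some $\rho<1$.
2. Let $J(u)=f(y(u),u)$. For some $J_0>J(u_0)$, the set $\mathcal N=\{u\in\mathcal U:J(u)\le J_0\}$ has positive distance from $U\setminus\mathcal U$.

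The two inequalities are the conditions $\|G_y\|\le\rho$ and $\|N_{yp}\|\le\rho$ of [1], imposed only at feasible points.

Under (H), $A^{-1}=(MA)^{-1}M$ is uniformly bounded. Let $p(u)$ solve $R_2(y(u),p)=0$. By the implicit function theorem, $w(u)=(y(u),p(u))$ is $C^1$, and $\nabla J(u)=\mu u+p(u)$. Both $w'$ and $\nabla^2J$ are bounded on $\mathcal U$ by a constant $L$. Moreover, $\nabla^2J(u)-\mu I$ is compact. A stationary point $(w(u^*),u^*)$ is *nondegenerate* if $\nabla^2J(u^*)$ is invertible.

Let $\mathcal P$ consist of $I$ and, for Algorithm 1, of all $P_{\mathcal T}$ with $\mathcal T$ refining $\mathcal T_0$. We call $(r,\mathcal T_0)$ *admissible* if there are $q<1$ and $C_0\ge1$ such that, for all $P\in\mathcal P$, $u\in\mathcal U$ and $y,y'\in B_r(y(u))$,

$$\begin{gathered}\|M_P(y)\|\le C_0,\qquad\|A(y)\|\le C_0,\\ \|I-M_P(y)PA(y')\|_{\mathcal L(PV)}\le q,\qquad\|I-PA(y')M_P(y)\|_{\mathcal L(PV)}\le q,\end{gathered}\tag{4}$$

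$$\|(I-P)y(u)\|\le\frac{(1-q)^2r}{16C_0^2}.\tag{5}$$

For the function space iteration, $\mathcal T_0$ plays no role.

**Lemma 1.**

(i) Under (H) there are $r,h_0>0$ such that $(r,\mathcal T_0)$ is admissible whenever $h_{\mathcal T_0}\le h_0$.

(ii) Suppose that (M1) is used and that $\|Sg'(y)\|\le\rho<1$ for all $y\in V$. Then (H) holds for every $u_0$, and $(r,\mathcal T_0)$ is admissible for every $\mathcal T_0$ and all large $r$.

*Proof.* (i) The operators $A(y)-I$, $A(y)^*-I$ and $B(y)$ are products of $S$ with operators $V\to L^{4/3}$ that are bounded and Lipschitz in $y$ on bounded sets. Let $\epsilon=r+\omega(h_0)$ be small. On $PV$, the operators $PA(y')$ and $PA(y)^*$ then differ from $A(y(u))$ and $A(y(u))^*$ by at most $C\epsilon$. Likewise $I+PB(y)$ differs from $I+B(y(u))$ by at most $C\epsilon$ on $V$. For (M2) it is therefore invertible, and its inverse preserves $PV$.

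In all three cases, $\|M_P(y)v-Mv\|\le C\epsilon\|v\|$ for $v\in PV$. This gives (4) with $q=(1+\rho)/2$ for small $\epsilon$. Since $\|(I-P)y(u)\|\le\omega(h_0)\|g(y(u))+u\|_{L^{4/3}}$, we obtain (5) by reducing $h_0$.

(ii) Banach's theorem gives a Lipschitz map $y(\cdot)$ on all of $U$. Take $J_0>J(u_0)$, and let $\mathcal U$ be an open ball about $0$ of radius larger than $(2J_0/\mu)^{1/2}$. Then (H) holds. Further, (4) holds for every $r$ with $q=\rho$ and $C_0=2$. The left side of (5) is bounded on $\mathcal U$, so (5) holds for large $r$. ∎

From now on we also allow inexact solves. The increments $y^+-y$ and $p^+-p$ may each be replaced by an element of $PV$ with relative error at most $(1-q)/4$ in the $V$-norm.

**Remark 1.** With this tolerance a step costs $O(\#\mathcal T_k)$ operations, under the usual convention that element integrals have unit cost. Indeed, $PS$ can be applied to any fixed relative accuracy by a fixed number of local multigrid cycles [17]. By (4), $M_P$ and its inverse are uniformly bounded. Hence a fixed number of such applications suffices; for (M2) one uses Richardson steps for the normal equations. Minimal marking also has linear cost [18]. We therefore measure the work by $\sum_{i\le k}\#\mathcal T_i$.

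## 4 Convergence Analysis

A stationary point $x^*=(w^*,u^*)$ belongs to the approximation class $\mathbb A_s$, $s>0$, if for each $\varepsilon\in(0,1]$ there are a mesh $\mathcal T_\varepsilon$ and $w_\varepsilon\in V_{\mathcal T_\varepsilon}^2$ with

$$\#\mathcal T_\varepsilon\le C\varepsilon^{-1/s},\qquad\|w^*-w_\varepsilon\|+\eta_{\mathcal T_\varepsilon}(w_\varepsilon,u^*)\le\varepsilon .$$

Thus the rate $s$ is attainable on some sequence of meshes chosen with knowledge of $x^*$.

**Theorem 1.** Let (H) hold, let $(r,\mathcal T_0)$ be admissible, and let $\|y_0-y(u_0)\|\le r$. The initial adjoint is arbitrary. For all $\theta\in(0,1]$ and $\lambda\in(0,\infty]$ there is $\gamma_0$ such that, for every $\gamma\ge\gamma_0$, the function space iteration and Algorithm 1 satisfy (a)–(c).

**(a)** We have $u_k\in\mathcal N$, $\sum_kE_k^2<\infty$ and
$$\|R(w_k,u_k)\|+\|\mu u_k+p_k\|_U\le CE_k .$$
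The sequence $(x_k)$ is precompact in $W\times U$, and each accumulation point is a stationary point of (P).

**(b)** If $J$ is analytic near the control of one accumulation point, then the whole sequence converges and $\sum_kE_k<\infty$.

**(c)** If one accumulation point $x^*$ is nondegenerate, then the whole sequence converges, and for some $q_*<1$,
$$\|x_k-x^*\|\le CE_k,\qquad E_k\le Cq_*^{\,k-j}E_j\quad(k\ge j\ge0).$$

Moreover, there are $\theta_*,\lambda_*>0$, independent of $\gamma$ and $s$, with the following property.

**(d)** If in (c) we have $\theta\le\theta_*$, $\lambda\le\lambda_*$ and $x^*\in\mathbb A_s$, then Algorithm 1 satisfies
$$\|x_k-x^*\|+E_k\le C\Big(\sum_{i\le k}\#\mathcal T_i\Big)^{-s}\qquad(k\ge0).$$

The constants $C$ and $q_*$ in the theorem do not depend on $j$ or $k$, but may depend on the run. In Sections 4.1 and 4.2, all constants are independent of $\gamma$, of the iteration index and of the current mesh.

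### 4.1 The iteration for a fixed control

**Lemma 2.** There are $r_p\ge\|p_0\|$, $\Lambda\ge1$ and $\bar q<1$ with the following properties. Let $u\in\mathcal U$ and $P\in\mathcal P$, and put

$$\mathcal W_P(u)=\{(y,p)\in(PV)^2:\ \|y-y(u)\|\le r,\ \|p\|\le r_p\},\qquad |w|=\Lambda\|y\|+\|p\|.$$

(i) For $w,w'\in\mathcal W_P(u)$,
$$\|w-w'\|\le C\|P(R(w,u)-R(w',u))\|.\tag{6}$$

(ii) There is exactly one $w_P(u)=(\bar y,\bar p)\in\mathcal W_P(u)$ with $PR(w_P(u),u)=0$. It satisfies
$$\|\bar y-y(u)\|\le(1-q)r/8,\qquad\|w_P(u)-w(u)\|\le C\|(I-P)w(u)\|.\tag{7}$$

(iii) A possibly inexact step from $w\in\mathcal W_P(u)$ satisfies
$$|w^+-w_P(u)|\le\bar q\,|w-w_P(u)|,\qquad\|y^+-y(u)\|\le r-(1-q)r/4,\qquad\|p^+\|\le r_p.\tag{8}$$

*Proof.* Let $\tilde y\in B_r(y(u))$ and $y,y'\in PV\cap B_r(y(u))$. Integrating (4) along the segment from $y'$ to $y$ gives

$$\|y-y'-M_P(\tilde y)P(R_1(y,u)-R_1(y',u))\|\le q\|y-y'\|.\tag{9}$$

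Hence $y\mapsto y-M_P(y(u))PR_1(y,u)$ is a $q$-contraction on this set. It moves $Py(u)$ by at most $C_0^2\|(I-P)y(u)\|$. By (5), it has a fixed point $\bar y$ with

$$\|\bar y-y(u)\|\le\Big(1+\frac{C_0^2}{1-q}\Big)\|(I-P)y(u)\|\le(1-q)r/8 .$$

Since $M_P$ is injective by (4), we have $PR_1(\bar y,u)=0$.

Also by (4), $PA(y)^*$ is invertible on $PV$, with inverse bounded by $C_0/(1-q)$. This determines $\bar p$ and bounds it uniformly.

For an exact step, (9) gives $\|y^+-\bar y\|\le q\|y-\bar y\|$. The identity

$$p^+-\bar p=(I-PA(y)M_P(y))^*(p-\bar p)-M_P(y)^*P\big(R_2(y,\bar p)-R_2(\bar y,\bar p)\big)$$

gives $\|p^+-\bar p\|\le q\|p-\bar p\|+C\|y-\bar y\|$. In particular $\|p^+\|\le q\|p\|+C$. For an inexact step, the same three bounds hold with $q_1=(1+q)/2$ in place of $q$ and a larger $C$.

Choose $r_p$ at least as large as $C/(1-q_1)$, $\|p_0\|$ and all $\|\bar p\|$, including those for $P=I$. Put $\bar q=(1+q_1)/2$ and choose $\Lambda\ge1$ with $C\le(\bar q-q_1)\Lambda$. Then (8) follows, where the middle bound uses $\|y^+-y(u)\|\le q_1r+2\|\bar y-y(u)\|$.

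The state part of (6) follows from (9). The adjoint part follows from

$$\|p-p'\|\le C\|PA(y)^*(p-p')\|\le C\|P(R_2(y,p)-R_2(y',p'))\|+C\|y-y'\| .$$

Now (6) gives uniqueness. Applied to $w_P(u)$ and $Pw(u)$, it also gives the second bound in (7). ∎

Write $w_{\mathcal T}(u)$ for $w_{P_{\mathcal T}}(u)$. Combining (6) with (E2), we obtain for every refinement $\mathcal T'$ of $\mathcal T$

$$\begin{aligned}\|w(u)-w_{\mathcal T}(u)\|+\|R(w_{\mathcal T}(u),u)\|&\le C\eta_{\mathcal T}(w_{\mathcal T}(u),u),\\ \|w_{\mathcal T'}(u)-w_{\mathcal T}(u)\|&\le C_d\,\eta_{\mathcal T}(\mathcal T\setminus\mathcal T';w_{\mathcal T}(u),u).\end{aligned}\tag{10}$$

### 4.2 Tracking a moving control

Let $P_k=P_{\mathcal T_k}$ and $\bar w_k=w_{\mathcal T_k}(u_k)$, and put

$$e_k=|w_k-\bar w_k|,\qquad\bar\eta_k=\eta_{\mathcal T_k}(\bar w_k,u_k),\qquad t_k=e_k+\bar\eta_k,\qquad a_k=\|u_{k+1}-u_k\|_U .$$

For the function space iteration, $P_k=I$, $\bar w_k=w(u_k)$ and $\bar\eta_k=0$.

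We say that a run is *regular up to $K$* if:

- $u_k\in\mathcal U$ and $w_k\in\mathcal W_{P_k}(u_k)$ for $k\le K$;
- $[u_k,u_{k+1}]\subset\mathcal U$ and $La_k\le(1-q)r/4$ for $k<K$.

For such a run, (3), (8) and (10) give

$$\|w_k-w(u_k)\|\le Ct_k\quad(k\le K),\tag{11}$$

and, for $k<K$,

$$C^{-1}(e_k+a_k)\le\mathrm{res}_k\le2e_k+a_k,\qquad|\eta_k-\bar\eta_k|\le C_s(e_k+a_k).\tag{12}$$

In particular, $E_k$ and $t_k+a_k$ are equivalent.

**Lemma 3.** There is $C_1$, independent of $\gamma$ and $K$, such that every run that is regular up to $K$ satisfies

$$\sum_{i=j}^kt_i^2\le C_1\Big(t_j^2+\sum_{i=j}^{k-1}a_i^2\Big)\qquad(0\le j\le k\le K).\tag{13}$$

*Proof.* Put $d_k=|\bar w_{k+1}-\bar w_k|$. By (8),

$$e_{k+1}\le\bar qe_k+d_k.\tag{14}$$

In function space, $d_k\le Ca_k$ and (13) follows at once. We now consider Algorithm 1.

*Step 1: a bound for the growth.* Let $\ell_{j,k}=\sum_{i=j}^{k-1}a_i$. By (10),

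$$\|w(u_k)-\bar w_j\|\le L\ell_{j,k}+C\bar\eta_j .$$

Since $\bar w_j\in V_{\mathcal T_k}^2$, the left side bounds $\|(I-P_k)w(u_k)\|$. Hence (7) gives

$$\|\bar w_k-\bar w_j\|\le C(\bar\eta_j+\ell_{j,k}).\tag{15}$$

By (3) and (E1), $\bar\eta_k$ obeys the same bound. Moreover, (8) gives

$$|w_{i+1}-\bar w_j|\le\bar q|w_i-\bar w_j|+2|\bar w_i-\bar w_j| .$$

Iterating this and using (15), we find a constant $C_m\ge1$ with

$$t_k\le C_m(t_j+\ell_{j,k}).\tag{16}$$

*Step 2: only boundedly many steps are large.* Fix a window $\mathcal I=\{j,\dots,j+n-1\}$ with $j+n\le K$, and put $\sigma=t_j+\ell_{j,j+n}$. We claim that for each $\varepsilon>0$ there is an integer $N(\varepsilon)$, independent of $j$, $n$ and the run, such that

$$\#\{k\in\mathcal I:\ e_k+d_k+a_k>\varepsilon\sigma\}\le N(\varepsilon).\tag{17}$$

The operators $Q_k=P_{k+1}-P_k$ are orthogonal projections with mutually orthogonal ranges. By (7) and regularity, $\bar w_k\in\mathcal W_{P_{k+1}}(u_{k+1})$. So (6) and $P_kR(\bar w_k,u_k)=0$ give

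$$d_k\le C\|P_{k+1}R(\bar w_k,u_{k+1})\|\le C\|Q_kR(\bar w_k,u_k)\|+Ca_k .$$

Since $Q_k\bar w_k=Q_k\bar w_j=0$, we have

$$Q_kR(\bar w_k,u_k)=Q_kR(\bar w_j,u_j)-Q_kS\tilde b_k,\qquad\tilde b_k=b(\bar w_k,u_k)-b(\bar w_j,u_j).$$

By (10), $\sum_{k\in\mathcal I}\|Q_kR(\bar w_j,u_j)\|^2\le C\sigma^2$. By (2) and (15), $\|\tilde b_k\|_{L^{4/3}}\le C\sigma$. Clearly $\sum_{k\in\mathcal I}a_k^2\le\sigma^2$.

Let $\varepsilon_1>0$. As $S$ is compact, there are orthonormal $\psi_1,\dots,\psi_{N_1}\in W$ whose span has a projection $\Pi$ with $\|(I-\Pi)S\|\le\varepsilon_1$. Then

$$\|Q_kS\tilde b_k\|\le C\sigma(\varepsilon_1+\beta_k),\qquad\beta_k^2=\sum_{l=1}^{N_1}\|Q_k\psi_l\|^2,\qquad\sum_k\beta_k^2\le N_1 .$$

Thus $d_k+a_k$ is at most $C\varepsilon_1\sigma$ plus a sequence whose squares sum to at most $C(1+N_1)\sigma^2$. By (14),

$$e_k\le\bar q^{\,k-j}t_j+\sum_{i=j}^{k-1}\bar q^{\,k-1-i}d_i .$$

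Young's inequality for convolutions therefore gives

$$e_k+d_k+a_k\le C'\varepsilon_1\sigma+\xi_k,\qquad\sum_{k\in\mathcal I}\xi_k^2\le C'(1+N_1)\sigma^2,$$

with $C'$ independent of $\varepsilon_1$ and $n$. Choosing $C'\varepsilon_1=\varepsilon/2$ proves (17).

*Step 3: halving over a window of fixed length.* Let $n=(N(\varepsilon)+1)m$, where $m$ and $\varepsilon$ will be chosen below. By (17), $\mathcal I$ contains a block of $m$ consecutive indices on which $e_k+d_k+a_k\le\varepsilon\sigma$.

Suppose that some $k$ in the block is not a marking step. Then $\eta_k<\mathrm{res}_k/\lambda$, and (12) gives $t_k\le C(1+\lambda^{-1})\varepsilon\sigma$.

Otherwise, all steps in the block are marking steps. Put $\vartheta=(1-(1-2^{-1/d})\theta)^{1/2}<1$. By (3), (E1), (12) and (14),

$$\bar\eta_{k+1}\le\eta_{\mathcal T_{k+1}}(x_{k+1})+C_se_{k+1}\le\vartheta\eta_k+C_se_{k+1}\le\vartheta\bar\eta_k+C\varepsilon\sigma$$

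throughout the block. By (16), its last index satisfies

$$t_k\le\big(C_m\vartheta^{m-1}+C\varepsilon/(1-\vartheta)\big)\sigma .$$

Fix $m$ and $\varepsilon$ so that $t_k\le\sigma/(2C_m)$ in both cases. This fixes $n$. Applying (16) from $k$ to $j+n$ gives

$$t_{j+n}\le\tfrac12t_j+(C_m+1)\ell_{j,j+n}.$$

*Step 4: summation.* Squaring the last inequality yields $t_{j+n}^2\le\frac12t_j^2+C\sum_{i=j}^{j+n-1}a_i^2$. Summing over consecutive windows bounds $\sum_{j+ln\le k}t_{j+ln}^2$ by the right side of (13). The indices in between are covered by (16). ∎

### 4.3 Proof of Theorem 1 (a)–(c)

*Descent.* Suppose that the run is regular up to $k$ and that $u_0,\dots,u_k\in\mathcal N$. Then $a_k\le C/\gamma$. For large $\gamma$, the segment $[u_k,u_{k+1}]$ lies in $\mathcal U$ by (H), and $La_k\le(1-q)r/4$. By (8), the run is regular up to $k+1$.

By (11), $\|p_i-p(u_i)\|_U\le C_2t_i$. Also

$$\nabla J(u_i)=-\gamma(u_{i+1}-u_i)+p(u_i)-p_i .\tag{18}$$

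Hence, for $i\le k$,

$$J(u_{i+1})-J(u_i)\le-\gamma a_i^2+C_2t_ia_i+\tfrac L2a_i^2\le-\tfrac{\gamma-L}2a_i^2+\tfrac{C_2^2}{2\gamma}t_i^2 .$$

Let $\gamma\ge\max\{\mu,4L,2C_2\sqrt{C_1}\}$. Summing and applying Lemma 3, we obtain

$$J(u_{k+1})+\frac\gamma4\sum_{i=j}^ka_i^2\le J(u_j)+\frac{C_1C_2^2}{2\gamma}\,t_j^2\qquad(j\le k).\tag{19}$$

The number $t_0$ does not depend on $\gamma$. So for large $\gamma$, the case $j=0$ gives $J(u_{k+1})\le J_0$. This closes the induction. None of the lower bounds imposed on $\gamma$ depends on $k$, and together they define $\gamma_0$.

From here on, constants may depend on $\gamma$.

*Part (a).* Since $J\ge0$, (19) and (13) give $\sum_k(a_k^2+t_k^2)<\infty$. Hence $\sum_kE_k^2<\infty$. By (11) and (18),

$$\|w_k-w(u_k)\|+\|\nabla J(u_k)\|_U\le CE_k.\tag{20}$$

This gives the bound for $R(w_k,u_k)$, and $\|\mu u_k+p_k\|_U=\gamma a_k$. Next,

$$u_k=(1-\mu/\gamma)^ku_0-\gamma^{-1}\sum_{i<k}(1-\mu/\gamma)^{k-1-i}p_i .$$

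The second term is bounded in $V$ by $r_p/\mu$. Therefore $(u_k)$ is precompact in $U$, and its accumulation points lie in $\overline{\mathcal N}\subset\mathcal U$. Now (20) proves (a).

Because $t_j\to0$, (19) also shows that $J(u_k)$ has a limit $J_\infty$. Letting $k\to\infty$ in (19) and (13) gives

$$T_j:=\sum_{i\ge j}E_i^2\le C\big(|J(u_j)-J_\infty|+E_j^2\big).\tag{21}$$

If $E_j=0$ for some $j$, then $x_j$ is stationary, $E_k=0$ for all $k\ge j$, and the remaining claims are trivial. We assume from now on that all $E_j$ are positive.

*Part (b).* Let $x^*=(w(u^*),u^*)$ be the accumulation point in question, so that $J_\infty=J(u^*)$. We use the Łojasiewicz–Simon inequality [19]. It states that if $J$ is analytic near a critical point $u^*$ of a Hilbert space and $\nabla^2J(u^*)$ is Fredholm, then for some $\beta\in(1,2]$ and $\varrho>0$,

$$|J(u)-J(u^*)|\le C\|\nabla J(u)\|_U^\beta\qquad(u\in B_\varrho(u^*)).\tag{22}$$

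If $u_k\in B_\varrho(u^*)$, then (20)–(22) give $T_k\le CE_k^\beta$. By concavity,

$$T_k^{1-1/\beta}-T_{k+1}^{1-1/\beta}\ge(1-1/\beta)\,T_k^{-1/\beta}E_k^2\ge cE_k .$$

Choose $j$ with $\|u_j-u^*\|_U+c^{-1}T_j^{1-1/\beta}<\varrho$. Since $a_k\le E_k$, induction shows that all later controls lie in $B_\varrho(u^*)$ and that $\sum_{k\ge j}E_k\le c^{-1}T_j^{1-1/\beta}$. Hence $x_k\to x^*$.

*Part (c).* Near a nondegenerate point, $\|u-u^*\|_U\le C\|\nabla J(u)\|_U$. So (22) holds with $\beta=2$, without analyticity, and $x_k\to x^*$ as before. For large $k$, (20) gives $\|x_k-x^*\|\le CE_k$, and

$$T_k\le CE_k^2=C(T_k-T_{k+1}).$$

Thus $E_k^2\le T_k\le(1-1/C)^{k-j}CE_j^2$ for large $j\le k$. The finitely many other indices are absorbed in the constant. ∎

### 4.4 Complexity

**Lemma 4.** There are $\theta_*,\lambda_*>0$, independent of $\gamma$ and $s$, such that $\#\mathcal M_k\le CE_k^{-1/s}$ for all $k$ under the hypotheses of Theorem 1(d).

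*Proof.* It suffices to treat large $k$ that are marking steps. Put $c=1/(4+4C_sC_d)$ and $\theta_*=c^2/4$. The test in line 3 and (12) give

$$e_k+a_k\le C\lambda\big(\bar\eta_k+C_s(e_k+a_k)\big),$$

with $C$ independent of $\gamma$. Hence there is $\lambda_*$, independent of $\gamma$, such that $\lambda\le\lambda_*$ implies

$$C_s(e_k+a_k)\le c\,\bar\eta_k,\qquad E_k\le C\bar\eta_k.\tag{23}$$

Let $\mathcal T^h$ be a uniform refinement of $\mathcal T_0$ with mesh size at most $h$. Let $\mathcal T'$ be the common refinement of $\mathcal T_k$, $\mathcal T^h$ and $\mathcal T_\varepsilon$ given by (E4). Put

$$w'=w_{\mathcal T'}(u_k),\qquad w''=w_{\mathcal T'}(u^*),\qquad\tilde b=b(w',u_k)-b(w'',u^*).$$

By (3), (E1) and (7),

$$\eta_{\mathcal T'}(w'',u^*)\le\eta_{\mathcal T_\varepsilon}(w_\varepsilon,u^*)+C\|w''-w_\varepsilon\|\le C\varepsilon .$$

For large $k$ we have $w''\in\mathcal W_{P_{\mathcal T'}}(u_k)$ by (7). So (6) gives $\|w'-w''\|\le C\|u_k-u^*\|_U$. Since $w'-w''=P_{\mathcal T'}S\tilde b$, (E3) and (2) yield

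$$\hat\eta_{\mathcal T'}(w'-w'',\tilde b)\le C\big(\omega(h)+h^{1/4}\big)\|u_k-u^*\|_U .$$

By part (c) and (23), $\|u_k-u^*\|_U\le C\bar\eta_k$. We can therefore fix $h$, *independently of $k$*, and take $\varepsilon$ to be a fixed small multiple of $\bar\eta_k$, so that

$$\eta_{\mathcal T'}(w',u_k)\le\eta_{\mathcal T'}(w'',u^*)+\hat\eta_{\mathcal T'}(w'-w'',\tilde b)\le\tfrac12\bar\eta_k .$$

Let $\mathcal R=\mathcal T_k\setminus\mathcal T'$. By (E4), (23) and the boundedness of $E_k$,

$$\#\mathcal R\le\#\mathcal T'-\#\mathcal T_k\le\#\mathcal T^h+\#\mathcal T_\varepsilon\le CE_k^{-1/s}.$$

By (E1), (3) and (10),

$$\bar\eta_k\le\eta_{\mathcal T_k}(\mathcal R;\bar w_k,u_k)+\eta_{\mathcal T'}(\bar w_k,u_k)\le(1+C_sC_d)\,\eta_{\mathcal T_k}(\mathcal R;\bar w_k,u_k)+\tfrac12\bar\eta_k .$$

Thus $\eta_{\mathcal T_k}(\mathcal R;\bar w_k,u_k)\ge2c\bar\eta_k$. Now (3) and (23) give

$$\eta_{\mathcal T_k}(\mathcal R;x_{k+1})\ge c\bar\eta_k\ge\tfrac c2\eta_k .$$

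So $\mathcal R$ satisfies the marking criterion for $\theta\le\theta_*$. By minimality, $\#\mathcal M_k\le\#\mathcal R$. ∎

*Proof of Theorem 1(d).* By part (c), $E_i^{-1/s}\le Cq_*^{(k-i)/s}E_k^{-1/s}$ for $i\le k$. Hence (E4) and Lemma 4 give

$$\#\mathcal T_k\le C+C\sum_{i<k}E_i^{-1/s}\le CE_k^{-1/s}.$$

A second geometric summation gives $\sum_{i\le k}\#\mathcal T_i\le CE_k^{-1/s}$. Together with $\|x_k-x^*\|\le CE_k$, this is the claim. ∎

**Remark 2.** Suppose that $\nabla^2J(u^*)$ is positive definite at a stationary point and that the two contraction inequalities hold there. Then (H) holds on a small ball about $u^*$, with a slightly larger $\rho$, for all $u_0$ near $u^*$. The ball contains no other critical point, so (c) and (d) apply to $x^*$. This is the local situation of [1], now for every $\mu>0$.

**Remark 3.** The condition $\gamma>\mu/2$ appearing in [1] cannot replace $\gamma\ge\gamma_0$. Take $g=0$, $\nu=1$ and (M1). On the first eigenfunction of $-\Delta$, the characteristic equation of (1) is

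$$\zeta^2(\gamma(\zeta-1)+\mu)+\lambda_\Omega^{-2}=0 .$$

It has a root $\zeta<-1$ whenever $\gamma<(\mu+\lambda_\Omega^{-2})/2$.

## 5 Application to the model problems

We first examine the hypotheses of parts (b) and (c).

**Lemma 5.** Let $y(\cdot)$ be a continuous solution branch on an open set, with $A(y(u))$ invertible.

(i) For the Burgers equation, $J$ is analytic. For the ignition model, $J$ is analytic near $u^*$ if $\varphi$ is real analytic on an open interval containing the essential range of $y(u^*)$.

(ii) For all $z_d$ in a residual subset of $U$, every critical point of $J$ is nondegenerate.

*Proof.* (i) For the Burgers equation, $R_1$ is a polynomial map, and the analytic implicit function theorem applies.

For the ignition model we apply that theorem in $V\cap L^\infty$. Since $d\le3$, the operator $S$ maps $L^2$ boundedly into this space. Hence $y(u^*)$ belongs to it, and $A(y(u^*))$ is an isomorphism on it. The map $y\mapsto\varphi(y)$ is analytic near $y(u^*)$ in $L^\infty$. By local uniqueness in $V$, the resulting analytic branch is $y(\cdot)$.

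(ii) The map

$$F(u,z_d)=\mu u+(A(y(u))^*)^{-1}S(y(u)-z_d)$$

is $C^1$ with values in $U$. Its $u$-derivative is Fredholm of index zero, and its $z_d$-derivative has dense range. Hence $F'$ is surjective and $F^{-1}(0)$ is a separable $C^1$ manifold.

The projection $(u,z_d)\mapsto z_d$ on this manifold is Fredholm of index zero. Its regular values are exactly those $z_d$ for which all critical points are nondegenerate. They form a residual set by the Sard–Smale theorem [20]. ∎

### 5.1 The solid fuel ignition model

**Corollary 1.** Let $\varphi$ have bounded derivatives up to order three, with $\sup|\varphi'|<\lambda_\Omega$, and use (M1). Let $\mu$, $z_d$, the initial guess, the initial mesh, $\theta$ and $\lambda$ be arbitrary. Then Theorem 1 applies for all sufficiently large $\gamma$. In addition:

(i) If $\varphi$ is real analytic, the iterates converge to a stationary point.

(ii) For $z_d$ in a residual subset of $L^2(\Omega)$, they converge linearly.

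(iii) Let $d=2$, use linear elements, and let $\theta\le\theta_*$, $\lambda\le\lambda_*$. If the limit is nondegenerate, in particular for $z_d$ as in (ii), then on every Lipschitz polygon
$$\|x_k-x^*\|\le C\Big(\sum_{i\le k}\#\mathcal T_i\Big)^{-1/2}.$$

*Proof.* We have $\|Sg'(y)\|\le\sup|\varphi'|/\lambda_\Omega<1$, so Lemma 1(ii) applies. Lemma 5 gives (i) and (ii).

For (iii) we show $x^*\in\mathbb A_{1/2}$. Since $w^*=Sb(x^*)$ with $b(x^*)\in L^2$, regularity theory on polygons gives $w^*\in W^{2,6/5}$ [21]. For such a function there are bisection meshes with $O(\varepsilon^{-2})$ elements on which the best $H^1$ approximation error is at most $\varepsilon$ [22]. Overlay such a mesh with a uniform one of size $\varepsilon$, and let $w_\varepsilon$ be the projection of $w^*$ onto the resulting space. As $b$ is Lipschitz into $L^2$ on bounded sets, (E3) gives $\eta_{\mathcal T_\varepsilon}(w_\varepsilon,u^*)\le C\varepsilon$. ∎

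An example for (i) is the saturated source $\varphi(t)=\delta e^t/(1+e^t/m)$ with $\delta m<4\lambda_\Omega$. The pure exponential is covered by Theorem 1 under (H) if $d\le2$. It is also covered under a pointwise bound of the kind assumed in [1].

**Corollary 2.** Let $\varphi(t)=\delta e^t$, $d\le3$ and $0<\delta m<\lambda_\Omega$, and use (M1). For all $\mu$, $z_d$, $x_0$, $\mathcal T_0$, $\theta$ and $\lambda$ there is $\gamma_0$ such that every run with $\gamma\ge\gamma_0$ and $e^{y_k}\le m$ for all $k$ converges to a stationary point.

*Proof.* Choose $m'>m$ with $\delta m'<\lambda_\Omega$. Modify $\varphi$ on $(\ln m',\infty)$ so that Corollary 1 applies. A run with $e^{y_k}\le m$ is also a run for the modified problem. Its accumulation points satisfy $y^*\le\ln m$, so they solve the original optimality system. Lemma 5(i) and Theorem 1(b) finish the proof. ∎

### 5.2 The stationary viscous Burgers equation

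Under (H), Lemmas 1(i) and 5(i) show that the iteration (M2) of [1] converges to a stationary point for every $\mu>0$. This requires only that $\gamma$ be large and that the initial state and mesh be accurate enough.

With (M3), the inequalities in (H) hold for small $\tau$ as soon as $A(y(u))^{-1}$ is bounded on $\mathcal U$. In one dimension this removes every restriction on the data.

**Corollary 3.** Consider the Burgers equation on $(0,1)$ with arbitrary $\nu,\mu>0$ and $z_d,u_0\in L^2$. For all small $\tau$, Assumption (H) holds for (M3). Hence, if $y_0$ is close to $y(u_0)$, the initial mesh is fine enough and $\gamma$ is large enough, the iterates converge to a stationary point. If that point is nondegenerate, parts (c) and (d) of Theorem 1 apply.

*Proof.* Since $\int_0^1y^2y'=0$, every solution satisfies $\|y\|\le C\|u\|_U$. The same bound holds if the right side of $y=S(g(y)+u)$ is multiplied by a factor in $[0,1]$. The Leray–Schauder theorem therefore gives a solution for every $u$.

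For $a\in C[0,1]$ let $A_av=v+S(av)'$, with $S$ extended to $H^{-1}$. This is a compact perturbation of the identity and depends continuously on $a$. If $A_av=0$, then $\nu v'-av$ equals a constant $c$, so

$$v(x)=\frac c\nu\int_0^x\exp\Big(\nu^{-1}\int_\xi^xa\Big)\,d\xi .$$

The condition $v(1)=0$ forces $c=0$. Thus $A_a$ is invertible.

The difference of two solutions $y_1,y_2$ lies in the kernel of $A_{(y_1+y_2)/2}$, so $y(u)$ is unique. Since $A(y)=A_y$, it depends continuously on $u$ by the implicit function theorem.

Choose $\mathcal U$ as in the proof of Lemma 1(ii). Then $y(\mathcal U)$ is precompact in $C[0,1]$, so $A(y(u))$ and its inverse are uniformly bounded. For small $\tau$, the norms of $I-\tau A^*A$ and $I-\tau AA^*$ are uniformly below one. This is (H). ∎

## 6 Conclusions

Under the contraction assumption (H), with an admissible start and a small control step, the continuous reduced cost controls the One Shot method, even if the mesh changes at every step. For analytic nonlinearities this yields convergence to a stationary point for every $\mu>0$. Under global contraction, the initial guess and mesh are arbitrary. At nondegenerate limits and for small adaptivity parameters, the adaptive method attains every available approximation rate with respect to the total work.

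The bound $\gamma_0$ is not sharp, and the limit need not be a minimizer. Coarsening, quadrature errors and streamline stabilization are not covered.
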